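\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pk}{\mathcal{P}_{[k]}}
\DeclareMathOperator{\unfold}{Unfold}

\title[Norm inequalities between tensor unfoldings]
{A Direct Proof of the Operator Norm Inequalities between Tensor Unfoldings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Every partition of the modes of a real tensor determines an unfolding, and
different unfoldings generally have different spectral norms. Wang, Dao Duc,
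Fischer and Song compared any two of these norms by iterating a matrix
inequality along paths in the partition lattice. We prove their theorem, for
all dimensions and all pairs of partitions and with the same constants, by one
application of the Cauchy--Schwarz inequality. The observation behind the proof
is that suitable slices of a rank-1 tensor for one unfolding are rank-1 tensors
for the other. With H\"older's inequality in place of Cauchy--Schwarz, the
argument also gives their $l^p$-norm inequalities for $1\le p\le\infty$, with
constants that are at least as good.
\end{abstract}

\maketitle

\section{Introduction}

A higher-order tensor is often studied through its unfoldings, which merge
groups of modes into single modes. Unfolding keeps the entries but can change
the operator norm, so one needs to know how large the change can be. Following
work of Hu~\cite{hu} on nuclear norms of matrix flattenings, Wang, Dao Duc,
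Fischer and Song~\cite[Theorem~4.8]{wang} bounded the ratio of the spectral
norms of the unfoldings induced by any two partitions $\pi_1,\pi_2$ of the
modes.

Two approaches to such estimates appear in the literature. The first, taken
in~\cite{wang}, moves through the partition lattice. One proves that the
spectral norm is monotone on the lattice, and derives a one-step inequality
from the comparison of the Frobenius and spectral norms of a matrix. One then
descends to the common refinement $\pi_1\wedge\pi_2$, sorts its blocks by
dimension, and merges them one at a time while keeping track of the losses.

The second approach cuts the given tensor into pieces. Cutting it into fibers
is the standard way to compare its Frobenius and spectral norms; see Li,
Nakatsukasa, Soma and Uschmajew~\cite[Section~2.1]{lnsu}. Li~\cite{li} bounded
the spectral norm of a tensor in terms of the norms of its subtensors. Chen and
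Li~\cite{chenli} extended these bounds to arbitrary subdivisions into
subtensors and to $l^p$-norms, and used matrix slices to relate the norms of a
tensor to those of its matrix unfoldings. Kong~\cite{kong} gave a concise proof
of the subtensor bounds for $p=2$. These works are the closest to ours, and the
idea of slicing and then applying the Cauchy--Schwarz or H\"older inequality
comes from this second approach.

The goal of this paper is to obtain the full theorem of~\cite{wang} directly
from the definition of the norm. We slice the rank-1 tensor against which the
given tensor is tested. For a suitable choice of modes, every slice of a test
tensor for $\pi_1$ is already a test tensor for $\pi_2$, and the constant in
the theorem is the square root of the number of slices. The proof uses no
intermediate partition, induction, monotonicity statement, matrix inequality
or bound on subtensors.

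The paper proceeds as follows. Sections~\ref{sec:norms}
and~\ref{sec:unfoldings} recall the definitions of operator norms and
unfoldings. Section~\ref{sec:main} contains the proof and its extension to
$l^p$-norms. Section~\ref{sec:discussion} discusses the scope of the argument.

\section{Tensors and operator norms}
\label{sec:norms}

Write $[n]=\{1,\dots,n\}$ and fix positive integers $d_1,\dots,d_k$. For
$B\subseteq[k]$, put
\[
I_B=\prod_{n\in B}[d_n],\qquad d_B=|I_B|=\prod_{n\in B}d_n,
\]
so that $I_\emptyset$ has one element and $d_\emptyset=1$. We regard a tensor
$\A\in\R^{d_1\times\cdots\times d_k}$ as a real function of the multi-index
$i\in I_{[k]}$, and write $i_B=(i_n)_{n\in B}$. The total dimension is
$\dim(\A)=d_{[k]}$, and the inner product is
$\langle\A,\X\rangle=\sum_i\A(i)\X(i)$. Single bars $|\cdot|_p$ denote the
entrywise $l^p$-norm of a vector or tensor. In particular, $|\A|_2$ is the
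Frobenius norm.

\begin{defn}[Lim~\cite{lim}]\label{def:norm}
For $1\le p\le\infty$, the \emph{$l^p$ operator norm} of $\A$ is
\[
\norm{\A}_p=\sup\big\{\langle\A,\ \bm{x}_1\otimes\cdots\otimes\bm{x}_k\rangle
\colon \bm{x}_n\in\R^{d_n},\ |\bm{x}_n|_p=1,\ n\in[k]\big\}.
\]
The \emph{spectral norm} is $\norm{\A}_\sigma=\norm{\A}_2$.
\end{defn}

\section{Partitions and unfoldings}
\label{sec:unfoldings}

Let $\Pk$ be the set of partitions of $[k]$ into nonempty blocks.

\begin{defn}[Unfolding]
For $\pi\in\Pk$, the tensor $\unfold_\pi(\A)$ has one mode for each block
$B\in\pi$, indexed by $I_B$. Its entry at $(i_B)_{B\in\pi}$ is $\A(i)$.
\end{defn}

To compare unfoldings, we write all their test tensors in the original indices.

\begin{defn}[$\pi$-product]
A tensor $\X\in\R^{d_1\times\cdots\times d_k}$ is a \emph{$\pi$-product} if
$\X(i)=\prod_{B\in\pi}\bm{x}_B(i_B)$ for some vectors $\bm{x}_B\in\R^{I_B}$,
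which may be zero.
\end{defn}

For such a tensor,
$\langle\A,\X\rangle=\langle\unfold_\pi(\A),\ \otimes_{B\in\pi}\bm{x}_B\rangle$
and $|\X|_p=\prod_{B\in\pi}|\bm{x}_B|_p$. Definition~\ref{def:norm} therefore
reads
\begin{equation}\label{eq:def}
\norm{\unfold_\pi(\A)}_p
=\sup\left\{\frac{\langle\A,\X\rangle}{|\X|_p}\colon
\X\text{ is a nonzero $\pi$-product}\right\}.
\end{equation}

\section{Norm inequalities between arbitrary unfoldings}
\label{sec:main}

We treat the spectral norm first and general $p$ afterwards. The constants
involve the following measure of the overlap of two partitions.

\begin{defn}[{\cite[Definition~4.4]{wang}}]
For $\pi_1,\pi_2\in\Pk$, let
\[
\dim_\A(\pi_1,\pi_2)=\prod_{B\in\pi_1}\max_{C\in\pi_2}d_{B\cap C}.
\]
\end{defn}

\begin{rmk}
In~\cite{wang}, an empty intersection is given the value $0$ rather than $1$.
The maxima are the same under both conventions, since each $B$ meets some $C$.
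\end{rmk}

A small example shows how the proof works.

\begin{exmp}
Let $\pi_1=\{\{1,2\},\{3,4\}\}$ and $\pi_2=\{\{1,3\},\{2,4\}\}$. In the
$\pi_1$-product $\bm{x}(i_1,i_2)\,\bm{y}(i_3,i_4)$, keep the entries with
$(i_2,i_4)=(s_2,s_4)$ and set the others to zero. The result is
\[
\big[\bm{x}(i_1,s_2)\,\bm{y}(i_3,s_4)\big]\cdot
\big[\delta_{i_2s_2}\,\delta_{i_4s_4}\big],
\]
a function of $(i_1,i_3)$ times a function of $(i_2,i_4)$. Thus every
$\pi_1$-product is a sum of $d_2d_4$ disjointly supported $\pi_2$-products.
\end{exmp}

\begin{thm}[Spectral norm inequalities {\cite[Theorem~4.8]{wang}}]
\label{thm:main}
For every $\A\in\R^{d_1\times\cdots\times d_k}$ and all $\pi_1,\pi_2\in\Pk$,
\begin{align*}
\left[\frac{\dim(\A)}{\dim_\A(\pi_1,\pi_2)}\right]^{-1/2}
\norm{\unfold_{\pi_1}(\A)}_\sigma
&\le\norm{\unfold_{\pi_2}(\A)}_\sigma\\
&\le\left[\frac{\dim(\A)}{\dim_\A(\pi_2,\pi_1)}\right]^{1/2}
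\norm{\unfold_{\pi_1}(\A)}_\sigma.
\end{align*}
\end{thm}

\begin{proof}
For each $B\in\pi_1$, choose $B^*\in\pi_2$ maximizing $d_{B\cap B^*}$, and let
$S=\bigcup_{B\in\pi_1}(B\setminus B^*)$. Then
\[
d_S=\prod_{B\in\pi_1}\frac{d_B}{d_{B\cap B^*}}
=\frac{\dim(\A)}{\dim_\A(\pi_1,\pi_2)}.
\]
Let $\X(i)=\prod_{B\in\pi_1}\bm{x}_B(i_B)$ be a $\pi_1$-product. For
$s\in I_S$, let $\X_s$ agree with $\X$ where $i_S=s$ and vanish elsewhere:
\[
\X_s(i)=\prod_{B\in\pi_1}\bm{x}_B(i_{B\cap B^*},\,s_{B\setminus B^*})
\ \prod_{n\in S}\delta_{i_ns_n}.
\]
As a function of $i$, each factor involves indices from at most one block of
$\pi_2$. Grouping the factors by block shows that $\X_s$ is a $\pi_2$-product.
The $d_S$ tensors $\X_s$ have disjoint supports and sum to $\X$,
so~\eqref{eq:def} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:chain}
\langle\A,\X\rangle=\sum_{s}\langle\A,\X_s\rangle
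\le\norm{\unfold_{\pi_2}(\A)}_\sigma\sum_{s}|\X_s|_2
\le\norm{\unfold_{\pi_2}(\A)}_\sigma\,d_S^{1/2}\,|\X|_2.
\end{equation}
By~\eqref{eq:def} for $\pi_1$, this is the first inequality. Exchanging
$\pi_1$ and $\pi_2$ gives the second.
\end{proof}

Monotonicity, which is an ingredient of the proof in~\cite{wang}, now follows
as a special case. So does the bound on the Frobenius norm.

\begin{cor}[{\cite[Proposition~4.1 and Corollary~4.10]{wang}}]
Let $\A\in\R^{d_1\times\cdots\times d_k}$.
\begin{enumerate}
\item[(a)] If every block of $\pi_1$ lies in a block of $\pi_2$, then
$\norm{\unfold_{\pi_1}(\A)}_\sigma\le\norm{\unfold_{\pi_2}(\A)}_\sigma$.
\item[(b)] $|\A|_2\le[\dim(\A)/\max_n d_n]^{1/2}\norm{\A}_\sigma$.
\end{enumerate}
\end{cor}

\begin{proof}
In (a), $\dim_\A(\pi_1,\pi_2)=\dim(\A)$. For (b), take $\pi_1=\{[k]\}$ and
$\pi_2=\{\{1\},\dots,\{k\}\}$.
\end{proof}

The slices $\X_s$ do not depend on the norm, so the same proof applies to
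every $p$.

\begin{thm}[$l^p$-norm inequalities]\label{thm:p}
Let $\A\in\R^{d_1\times\cdots\times d_k}$, $\pi_1,\pi_2\in\Pk$ and
$1\le p\le\infty$, and put $N=\dim(\A)/\dim_\A(\pi_1,\pi_2)$. Then
\begin{equation}\label{eq:p}
\norm{\unfold_{\pi_1}(\A)}_p\le N^{1-1/p}\norm{\unfold_{\pi_2}(\A)}_p.
\end{equation}
\end{thm}

\begin{proof}
The $N$ slices $\X_s$ have disjoint supports, so the vector $(|\X_s|_p)_s$ has
$l^p$-norm $|\X|_p$. H\"older's inequality gives
$\sum_s|\X_s|_p\le N^{1-1/p}|\X|_p$. Now write~\eqref{eq:chain} with
$l^p$-norms throughout, and use this bound in its last step.
\end{proof}

\begin{rmk}
In both of the ranges $1\le p\le2$ and $2\le p\le\infty$, the corresponding
constant in~\cite[Theorem~4.16]{wang} equals
$N^{1/2}\dim(\A)^{|1/2-1/p|}$. This is at least $N^{1-1/p}$, because
$1\le N\le\dim(\A)$. Hence~\eqref{eq:p}, applied to $(\pi_1,\pi_2)$ and to
$(\pi_2,\pi_1)$, implies that theorem as well. For the $l^p$ comparison of a
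tensor with its matrix unfoldings, see the earlier work~\cite{chenli}.
\end{rmk}

When $1\le p\le2$ and $\pi_2$ has two blocks, the constant in~\eqref{eq:p} is
attained for every $\pi_1$ and all dimensions.

\begin{exmp}\label{ex:sharp}
Let $1\le p\le2$ and $\pi_2=\{C,C'\}$. For $B\in\pi_1$, let $\bm{a}_B$ be a
$0$--$1$ matrix indexed by $I_B=I_{B\cap C}\times I_{B\cap C'}$ with
$\min(d_{B\cap C},d_{B\cap C'})$ ones, no two in the same row or column. The
$\pi_1$-product $\A(i)=\prod_{B\in\pi_1}\bm{a}_B(i_B)$ has exactly $N$ ones.
Taking $\X=\A$ in~\eqref{eq:def} gives
$\norm{\unfold_{\pi_1}(\A)}_p\ge N^{1-1/p}$. The matrix $\unfold_{\pi_2}(\A)$
is the Kronecker product of the $\bm{a}_B$, so it also has at most one $1$ in
each row and column. Its bilinear form at $(\bm{x},\bm{y})$ is therefore at
most $|\bm{x}|_2|\bm{y}|_2\le|\bm{x}|_p|\bm{y}|_p$. Thus
$\norm{\unfold_{\pi_2}(\A)}_p\le1$, and equality holds in~\eqref{eq:p}.
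\end{exmp}

\section{Discussion}
\label{sec:discussion}

The proof gives a direct meaning to the ratio
$\dim(\A)/\dim_\A(\pi_1,\pi_2)$. In~\cite{wang}, it accumulates as a product of
losses along a path in the lattice. Here it counts the slices in one
subdivision of the index set, which cuts every $\pi_1$-product into
$\pi_2$-products. This subdivision depends neither on the entries of $\A$ nor
on $p$, and it is constructed in the same way whether or not the two partitions
are comparable.

We have not determined the best constant outside the setting of
Example~\ref{ex:sharp}, and it can be smaller than the one above. Already for
$p=2$, $\pi_1=\{[k]\}$ and $\pi_2=\{\{1\},\dots,\{k\}\}$, finding it amounts to
computing the best rank-1 approximation ratio of the tensor space. For real
$d\times d\times d$ tensors, the constant in this case is attained exactly when
$d\in\{1,2,4,8\}$~\cite{lnsu}.

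\begin{thebibliography}{9}

\bibitem{chenli}
B.~Chen and Z.~Li,
\emph{On the tensor spectral $p$-norm and its dual norm via partitions},
Computational Optimization and Applications \textbf{75} (2020), no.~3,
609--628.

\bibitem{hu}
S.~Hu,
\emph{Relations of the nuclear norm of a tensor and its matrix flattenings},
Linear Algebra and its Applications \textbf{478} (2015), 188--199.

\bibitem{kong}
X.~Kong,
\emph{A concise proof to the spectral and nuclear norm bounds through tensor
partitions},
Open Mathematics \textbf{17} (2019), 365--373.

\bibitem{li}
Z.~Li,
\emph{Bounds on the spectral norm and the nuclear norm of a tensor based on
tensor partitions},
SIAM Journal on Matrix Analysis and Applications \textbf{37} (2016), no.~4,
1440--1452.

\bibitem{lnsu}
Z.~Li, Y.~Nakatsukasa, T.~Soma, and A.~Uschmajew,
\emph{On orthogonal tensors and best rank-one approximation ratio},
SIAM Journal on Matrix Analysis and Applications \textbf{39} (2018), no.~1,
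400--425. arXiv:1707.02569.

\bibitem{lim}
L.-H.~Lim,
\emph{Singular values and eigenvalues of tensors: a variational approach},
Proceedings of the IEEE International Workshop on Computational Advances in
Multi-Sensor Adaptive Processing (CAMSAP), 2005, 129--132.

\bibitem{wang}
M.~Wang, K.~Dao Duc, J.~Fischer, and Y.~S.~Song,
\emph{Operator norm inequalities between tensor unfoldings on the partition
lattice},
Linear Algebra and its Applications \textbf{520} (2017), 44--66.
arXiv:1603.05621.

\end{thebibliography}

\end{document}
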